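# A short proof of the Ostrovsky–Rogover exponential bound for the deviation of the MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We reprove the non-asymptotic entropy bound of Ostrovsky and Rogover for the maximum likelihood estimator, for compact and non-compact parameter sets, with the same constants. The proof conditions on the event that the estimator errs, and then uses only Jensen's inequality and a telescoping sum of real numbers. We also correct the corresponding statement for smooth families.*

## 1. Introduction. Notations. The problem.

Consider a family of strictly positive probability densities $f(x,\theta)$, $\theta\in\Theta$, on a measure space $(X,\mu)$, continuous in $\theta$ for almost every $x$. The observation $\xi$ has density $f(\cdot,\theta_0)$. The maximum likelihood estimator (MLE) $\hat\theta$ is any measurable maximizer of the *contrast*

$$L(\theta)=\log\frac{f(\xi,\theta)}{f(\xi,\theta_0)}.$$

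For a measurable deviation function $r\ge0$, put

$$W(v)=\mathbf P\big(r(\hat\theta,\theta_0)>v\big),\qquad v>0.$$

**The aim of this note is a short, self-contained proof of the main result of Ostrovsky and Rogover [1], namely their Theorems 4.1 and 4.2 on $W(v)$.**

In [1] these theorems are reduced to a maximal inequality for random fields, (3.21) there, which is quoted from [2] and related papers. The usual proof of such an inequality (see [3], [4], and [5, Theorem 2.2] for a version for contrasts) has four steps:

1. Expand the field into a random series along chains of net points, and justify the convergence.
2. Apply Hölder's inequality with one factor for each scale.
3. Choose the exponents so as to bound an exponential moment of the supremum.
4. Apply Chernoff's inequality.

One can instead take a union bound over the scales, as in [6, Theorem 5]. This multiplies the $j$-th covering number by a weight such as $2^j$, and so loses the constants of [1].

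The proof below needs none of these four steps and no weights. It still uses nets at all scales, as the statement does. But the scales are combined by adding conditional means, and the unknown probability enters every term through the same number $\log(1/p)$.

The ingredients are classical. Bounding the mean of a maximum by Jensen's inequality is due to Pisier [7]. Entropy bounds for means over an arbitrary event appear in Ledoux and Talagrand [8, Section 11.1] and in Massart [9, Chapters 2 and 6]. These are the closest precedents, and Lemma 3.1 is a variant of Massart's conditional maximal inequality. Comparing maxima over consecutive nets follows Pollard [10, Section 3]. The contribution here is the observation that these devices, applied to the error event with one $\lambda$ at all scales, give exactly the bound of [1]. The works [3], [4] and [7]–[10] are cited from memory, for credit only. No proof below relies on a cited result.

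Section 2 fixes the notation, and Sections 3 and 4 contain the whole proof. Sections 5 and 6 apply it to smooth families and to samples. Section 7 shows that the smooth-case statement of [1] needs the corrections made in Section 5.

## 2. Conditions. The key inequality.

As in [1], the Kullback–Leibler divergence $h(\theta)=-\mathbf EL(\theta)\ge0$ is assumed finite. (The minus sign is missing in [1, (2.3)].) The centered contrast is $L^0=L+h$, and $L^0(\theta_0)=0$.

Let $\phi:[0,\infty)\to[0,\infty]$ be non-decreasing, with $\phi(0)=0$. This includes the functions of [1], extended by $+\infty$ outside their domain. Define

$$\phi^*(u)=\sup_{\lambda\ge0}\,(\lambda u-\phi(\lambda)),\qquad 
\|\eta\|=\inf\{\tau>0:\ \mathbf Ee^{\lambda\eta}\le e^{\phi(\lambda\tau)}\ \text{ for all }\lambda\ge0\}.$$

The main proof uses only one property of this $B(\phi)$ norm: for $\epsilon>0$ and $\lambda\ge0$,

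$$\|\eta\|\le\epsilon\quad\Longrightarrow\quad \mathbf Ee^{\lambda\eta/\epsilon}\le e^{\phi(\lambda)}.\tag{2.1}$$

Indeed, the inequality holds with any $\epsilon'>\epsilon$ in place of $\epsilon$, and Fatou's lemma applies as $\epsilon'\downarrow\epsilon$.

The *natural distance* is $d(s,t)=\|L^0(s)-L^0(t)\|$. We need neither its symmetry nor the triangle inequality. Let $\rho$ be a positive multiple of $d$. An $\epsilon$-net of $V\subset\Theta$ for $\rho$ is a set $T\subset V$ such that every $s\in V$ has some $t\in T$ with $\rho(s,t)\le\epsilon$. The entropy $H(V,\rho,\epsilon)$ is the logarithm of the least size of such a net. Following [1], set

$$G(V,\rho,\delta)=(1-\delta)\sum_{j=1}^\infty\delta^{j-1}H(V,\rho,\delta^j),$$

$$\Psi_\phi(V,\rho,y)=\inf_{\delta}\ \exp\big[G(V,\rho,\delta)-\phi^*((1-\delta)y)\big].$$

The infimum is over those $\delta\in(0,1)$ for which $G$ is finite.

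As in [1, Section 3], the field is taken to be separable: each set $V$ considered has a countable subset $D$ with $\sup_DL^0=\sup_VL^0$ almost surely. This is automatic if $\Theta$ has a countable base. In that case choose $D$ so that the points $(\theta,h(\theta))$, $\theta\in D$, are dense in the graph of $h$ over $V$, and use the continuity of $L$.

**Key inequality** (compare [1, (2.7)]). Since $L(\hat\theta)\ge L(\theta_0)=0$,

$$\hat\theta\in V\quad\Longrightarrow\quad\sup_VL^0\ \ge\ L(\hat\theta)+h(\hat\theta)\ \ge\ \inf_Vh.\tag{2.2}$$

## 3. An auxiliary fact.

Fix an event $A$ of probability $p>0$. For a finite non-empty set $S\subset\Theta$, define the real number

$$M(S)=\mathbf E\big[\max_SL^0\ \big|\ A\big].$$

**Lemma 3.1.** *Let $S,S'$ be finite and non-empty, and let $\epsilon>0$. Suppose that each $s\in S$ has some $s'\in S'$ with $d(s,s')\le\epsilon$. Then for all $\lambda\ge0$*

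$$\lambda\,\big(M(S)-M(S')\big)\le\epsilon\,\big(\phi(\lambda)+\log(1/p)+\log|S|\big).$$

**Proof.** We have $\max_SL^0-\max_{S'}L^0\le\max_{s\in S}\,(L^0(s)-L^0(s'))$. Apply Jensen's inequality and bound the maximum of the exponentials by their sum:

$$e^{\lambda(M(S)-M(S'))/\epsilon}\ \le\ \sum_{s\in S}\mathbf E\big[e^{\lambda(L^0(s)-L^0(s'))/\epsilon}\ \big|\ A\big]\ \le\ \frac{|S|\,e^{\phi(\lambda)}}{p}.$$

The last step uses (2.1) and the bound $\mathbf E[Z\mid A]\le\mathbf EZ/p$ for $Z\ge0$. ∎

## 4. Main results.

### A. A single set: the "compact" case.

**Theorem 4.1.** *Let $V\subset\Theta$ be measurable and non-empty. Let $0<\tau<\infty$ satisfy $\|L^0(\theta)\|\le\tau$ on $V$, and put $y=\inf_Vh$. Then*

$$\mathbf P(\hat\theta\in V)\le\Psi_\phi(V,\,d/\tau,\,y/\tau).\tag{4.1}$$

**Proof.** Take $A=\{\hat\theta\in V\}$. We may assume $p=\mathbf P(A)>0$. Fix $\delta$ with $G=G(V,d/\tau,\delta)<\infty$ and $\lambda\ge0$ with $\phi(\lambda)<\infty$. Write $c=\phi(\lambda)+\log(1/p)$.

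Let $T_0=\{\theta_0\}$, so that $M(T_0)=0$. For $j\ge1$ let $T_j$ be a smallest $\tau\delta^j$-net of $V$ for $d$. Every point of $V$ is then within $\tau\delta^j$ of $T_j$, and this holds for $j=0$ too.

Let $F\subset V$ be finite and non-empty. Apply Lemma 3.1 to the pairs $(T_1,T_0),\dots,(T_n,T_{n-1}),(F,T_n)$ and add:

$$\frac\lambda\tau\,M(F)\ \le\ \sum_{j=1}^n\delta^{j-1}\big(c+\log|T_j|\big)+\delta^n\big(c+\log|F|\big)\ \xrightarrow[n\to\infty]{}\ \frac{c+G}{1-\delta}.$$

Now let $F$ increase to $D$. By monotone convergence and (2.2), $\lim M(F)\ge y$. Therefore

$$\lambda(1-\delta)\,y/\tau\ \le\ \phi(\lambda)+\log(1/p)+G.$$

Solving for $p$ and optimizing over $\lambda$ and $\delta$ gives (4.1). ∎

To recover the statement of [1], put

$$U(v)=\{\theta:\ r(\theta,\theta_0)\ge v\},\qquad Y(v)=\inf_{U(v)}h,\qquad \chi(\lambda)=\sup_{\theta\in U(v)}\log\mathbf Ee^{\lambda L^0(\theta)}.$$

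Since $L^0$ is centered, the *natural function* $\chi$ is non-decreasing on $[0,\infty)$, with $\chi(0)=0$. For $\phi=\chi$ and $V=U(v)$ we may take $\tau=1$. Writing $d_\chi$ for the corresponding distance, we obtain

$$W(v)\le\Psi_\chi\big(U(v),\,d_\chi,\,Y(v)\big).$$

This is Theorem 4.1 of [1]. Fixing $\delta$ gives Theorem 4.1.a there.

### B. Countably many sets: the "non-compact" case.

**Theorem 4.2** ([1, Theorem 4.2]). *Let $U_1,U_2,\dots$ be non-empty measurable sets covering $U(v)$. Put $Y_k=\inf_{U_k}h$ and $\tau_k=\sup_{\theta\in U_k}\|L^0(\theta)\|$, and assume $0<\tau_k<\infty$, so that the terms below are defined. Then*

$$W(v)\le\sum_k\Psi_\phi\big(U_k,\ d/\tau_k,\ Y_k/\tau_k\big).$$

*The same holds with any larger finite numbers $\tau_k$.*

**Proof.** We have $W(v)\le\sum_k\mathbf P(\hat\theta\in U_k)$. Apply (4.1) to each term. ∎

This completes the proof of the main result. The remaining sections concern its applications.

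## 5. The regular case.

### A. Conditions.

Let $\Theta\subset\mathbb R^m$, let $r$ be the Euclidean distance, and take the layers

$$U_k=\{\theta\in\Theta:\ kv\le|\theta-\theta_0|\le(k+1)v\},\qquad k\ge1.$$

Assume the following, with positive constants $a,b,K$.

**(I)** $h(\theta)\ge a|\theta-\theta_0|^2$.

**(II)** For each non-empty layer there is $\tau_k>0$ such that

$$\sup_{U_k}\|L^0\|\le\tau_k\le b(k+1)v,\qquad H(U_k,d/\tau_k,\epsilon)\le\log(K\epsilon^{-m})\quad(0<\epsilon<1).$$

These are the estimates (5.1), (5.4) and (5.7) on which the proof of Theorem 5.1 in [1] rests. The entropy estimate is presented there as a consequence of the other hypotheses. Example 7.2 shows that it is not one, so we assume it.

A sufficient condition for (II) is

$$d(s,t)\le b\,|s-t|,\qquad s,t\in\Theta.\tag{5.1}$$

In this case one can take $\tau_k=b(k+1)v$ and $K=3^m$. Indeed, with $R=(k+1)v$, a maximal $\epsilon R$-separated subset of $U_k$ is a Euclidean $\epsilon R$-net. By comparison of volumes it has at most $(1+2/\epsilon)^m\le(3/\epsilon)^m$ points.

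### B. The result.

**Theorem 5.1.** *Under* (I) *and* (II),

$$W(v)\le(1+4^mK)\,\exp\Big[-\phi^*\Big(\frac{av}{4b}\Big)\Big].\tag{5.2}$$

**Proof.** Use Theorem 4.2 with $\delta=1/2$, and put $u=av/(4b)$. On each layer,

$$G\le\sum_{j\ge1}2^{-j}\log(K2^{jm})=\log(4^mK),\qquad \frac{Y_k}{2\tau_k}\ge\frac{ak^2v}{2b(k+1)}\ge ku.$$

Since $\phi\ge0$, we have $\phi^*(ku)\ge k\phi^*(u)$. Hence $W(v)\le4^mK\sum_{k\ge1}q^k$, where $q=e^{-\phi^*(u)}$. If $q=1$, then (5.2) is trivial. Otherwise add the inequalities $(1-q)W(v)\le4^mKq$ and $qW(v)\le q$. ∎

**Corollary 5.1.** *Let* (I) *and* (II) *hold for all $v\ge1$ with the same constants. Let $\phi$ be convex, with $\phi(\lambda)\asymp\lambda^2$ near $0$, as in* [1]. *Then the bound asserted in* [1, Theorem 5.1],

$$W(v)\le e^{-\phi^*(Cv)}\quad\text{for all }v\ge1,\tag{5.3}$$

*holds with some $C>0$ if and only if $W(1)<1$.*

**Proof.** Here $\phi^*$ is positive on $(0,\infty)$, tends to $0$ at $0$, and tends to $\infty$ at $\infty$. Positivity gives the necessity.

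For sufficiency, put $C_0=a/(8b)$ and choose $v_0\ge1$ with $\phi^*(C_0v_0)\ge\log(1+4^mK)$. Since $\phi^*(2u)\ge2\phi^*(u)$, (5.2) gives (5.3) for $v\ge v_0$ and every $C\le C_0$. Take $C$ so small that also $e^{-\phi^*(Cv_0)}\ge W(1)$. This covers $1\le v\le v_0$, because $W$ is non-increasing. ∎

## 6. The case of a sample.

Let $\hat\theta_n$ be the MLE based on $n$ independent copies of $\xi$. Put $\phi_n(\lambda)=n\phi(\lambda/\sqrt n)$ and $\overline\phi=\sup_n\phi_n$.

**Theorem 6.1.** *If* (I) *and* (5.1) *hold for one observation, then for all $n\ge1$ and $v>0$*

$$\mathbf P\big(\sqrt n\,|\hat\theta_n-\theta_0|>v\big)\le(1+12^m)\,e^{-\phi_n^*(av/(4b))}\le(1+12^m)\,e^{-\overline\phi^{\,*}(av/(4b))}.$$

**Proof.** The sample satisfies (I) with the constant $na$. By independence, it satisfies (5.1) in the $B(\phi_n)$ norm with the constant $\sqrt n\,b$. Apply (5.2) at the point $v/\sqrt n$ with $K=3^m$. The second inequality follows from $\phi_n\le\overline\phi$. ∎

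## 7. Two examples.

Theorem 5.1 of [1] claims (5.3) for smooth families under three hypotheses: the natural function $\phi$ on $U(1)$ is finite near $0$, $h(\theta)\asymp|\theta-\theta_0|^2$, and $\|L^0(\theta)\|$ grows at most linearly. Both examples below satisfy these hypotheses and violate (5.3). They do not affect Section 4.

**Example 7.1.** *The factor in front of the exponential in* (5.2) *cannot always be removed.*

Let $\mu$ be uniform on $\{-1,1\}$, and take $\Theta=[-2,2]$, $\theta_0=0$, $f(x,\theta)=1+\theta x/4$. Then

$$h(\theta)=-\tfrac12\log(1-\theta^2/16),\qquad L^0(\theta)=\xi\operatorname{artanh}(\theta/4),\qquad \phi(\lambda)=\log\cosh\big(\lambda\operatorname{artanh}\tfrac12\big).$$

The three hypotheses hold, and so does (5.1). But $\hat\theta=2\xi$, so $W(1)=1>e^{-\phi^*(C)}$ for every $C>0$.

**Example 7.2.** *Without an entropy condition, the tail need not be exponential.*

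Let $\mu$ be the standard Cauchy law, $\Theta=[0,\infty)$, $\theta_0=0$, and $\sigma=\theta+\theta^2$. Take a smooth function $\beta$ supported in $[-1,1]$ with $0\le\beta\le\beta(0)=1$. Put

$$g(x,\theta)=\frac{\beta(e^\sigma(x-\theta))}{\int\beta(e^\sigma(z-\theta))\,\mu(dz)},\qquad f(x,\theta)=e^{-\sigma}+(1-e^{-\sigma})\,g(x,\theta).$$

This family is smooth and identifiable, and $f(\cdot,0)=1$. We have $L(\theta)=Z-\sigma$, where $Z=\log(1+(e^\sigma-1)g(\xi,\theta))\ge0$. The support of $g(\cdot,\theta)$ has $\mu$-measure less than $e^{-\sigma}$, so the Cauchy–Schwarz inequality gives

$$\mathbf Ee^{Z/2}\le1+e^{\sigma/2}\,\mathbf E\sqrt{g(\xi,\theta)}\le2.$$

Since $L^0=Z-\mathbf EZ\le Z$, it follows that $\phi(1/2)\le\log2$. Also $\|L^0\|\le1$ on $U(1)$, by the definition of the natural function.

The function $h=\sigma-\mathbf EZ$ is continuous and positive for $\theta>0$. It is equivalent to $\theta^2$ at infinity, because $0\le\mathbf EZ\le2\log2$. At zero it is equivalent to $\frac12\theta^2\int(g(x,0)-1)^2\mu(dx)$, by Taylor's formula. Thus all three hypotheses hold.

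If $\xi>0$, then $f(\xi,\xi)>1$, while $f(\xi,\theta)\le1$ whenever $|\theta-\xi|>1$. Hence $\hat\theta\ge\xi-1$, and

$$W(v)\ge\mathbf P(\xi>v+1)\sim\frac1{\pi v},\qquad\text{whereas}\qquad e^{-\phi^*(Cv)}\le2e^{-Cv/2}.$$

## References

1. Ostrovsky E., Rogover E. (2009). Non-asymptotic exponential bounds for MLE deviation under minimal conditions via classical and generic chaining methods. arXiv:0903.4062.
2. Ostrovsky E. I. (1999). *Exponential Estimations for Random Fields and its Applications* (in Russian). OINPE, Obninsk.
3. Kozachenko Yu. V., Ostrovsky E. I. (1985). Banach spaces of random variables of subgaussian type (in Russian). *Theory Probab. Math. Statist.* **32**.
4. Buldygin V. V., Kozachenko Yu. V. (2000). *Metric Characterization of Random Variables and Random Processes.* AMS, Providence.
5. Golubev Yu., Spokoiny V. (2009). Exponential bounds for minimum contrast estimators. arXiv:0901.0655.
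6. Baraud Y. (2009). A Bernstein-type inequality for suprema of random processes with an application to statistics. arXiv:0904.3295.
7. Pisier G. (1983). Some applications of the metric entropy condition to harmonic analysis. In *Lecture Notes in Math.* **995**. Springer, Berlin.
8. Ledoux M., Talagrand M. (1991). *Probability in Banach Spaces.* Springer, Berlin.
9. Massart P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Math. **1896**. Springer, Berlin.
10. Pollard D. (1990). *Empirical Processes: Theory and Applications.* IMS, Hayward.
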